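# Reconstructing a word from its subsequences of length $n^{2/5+\varepsilon}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that, for every $\varepsilon>0$ and all sufficiently large $n$, a word of length $n$ is determined by the multiplicities of its subsequences of length at most $\lceil n^{2/5+\varepsilon}\rceil$. This improves the square-root bound of Krasikov and Roditty for the $k$-deck problem. Consequently, $\exp(O(n^{2/5+\varepsilon}\log(n/\eta)))$ deletion traces suffice to reconstruct every binary word at any known retention probability $\eta>0$. The results concern identifiability and sample complexity, not running time.

## 1 Introduction

The $k$-deck of a word records how often each word of length at most $k$ occurs in it as a subsequence. The deck problem asks how large $k$ must be for this information to determine every word of length $n$. It is the limiting form of trace reconstruction when almost every letter is deleted, since a trace conditioned to have length $k$ is a uniformly random subsequence of that length.

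The classical upper bounds use only statistics that are linear in the word, and such statistics cannot do much better than $\sqrt n$. We use the nonlinear part of the deck to label positions by elements of finite groups. Counting these labels shows that two words with equal decks can differ only in a rigid way, which an arithmetic argument then excludes.

### 1.1 The deck bound

Let $\binom xw$ be the number of occurrences of $w$ as a subsequence of $x$. Words $x,y$ are *$k$-equivalent*, written $x\equiv_k y$, if $\binom xw=\binom yw$ whenever $|w|\le k$.

**Theorem 1.1.** *For every $\varepsilon>0$ there is $n_\varepsilon$ such that, over any alphabet, two $\lceil n^{2/5+\varepsilon}\rceil$-equivalent words of length $n\ge n_\varepsilon$ are equal.*

**Corollary 1.2.** *For $n\ge n_\varepsilon$ and known retention probability $\eta\in(0,1]$, every binary word of length $n$ can be reconstructed with probability at least $2/3$ from $\exp(O(n^{2/5+\varepsilon}\log(n/\eta)))$ independent deletion traces.*

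Indeed, for $|w|\le k$, the count of $w$ in a trace divided by $\eta^{|w|}$ is an unbiased estimate of $\binom xw$ bounded by $(n/\eta)^k$. Averaging $O(2^k(n/\eta)^{2k})$ traces and rounding recovers the deck, by Chebyshev's inequality. Exhaustive search then finds the word.

The uniform algorithm of [15] uses $\exp(\eta^{-1}(\log n)^{O(1)})$ traces. Corollary 1.2 shows that the factor $\eta^{-1}$ in this sample bound is not optimal when $\eta=n^{-c}$ with $c>2/5$. We do not claim that $2/5$ is the true exponent; a subpolynomial deck may suffice.

### 1.2 History and relation to earlier work

The problem goes back to Kalashnik [10] and was studied by Manvel, Meyerowitz, Schwenk, Smith, and Stockmeyer [14]. Scott [18] obtained $O(\sqrt{n\log n})$ by counting letters in residue classes. Krasikov and Roditty [11] obtained $O(\sqrt n)$, and Foster and Krasikov [9] improved the constant. These arguments bound the order at $1$ of a polynomial with coefficients in $\{-1,0,1\}$, which can be as large as $c\sqrt{n/\log n}$; see [4]. Dudík and Schulman [7] proved the lower bound $\exp(\Omega(\sqrt{\log n}))$. Restricted classes of words are treated in [2].

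Burudgunte, Valiant, and Wang [5] showed the power of nonlinear statistics for trace reconstruction, and [15] made their approach algorithmic and uniform in the retention probability. Those papers prompted the present one. Their analytic continuation costs a power of $1/\eta$ in the exponent, and our method is different.

Several ingredients are borrowed. The lifting argument uses modulus-amplifying polynomials, as in Beigel and Tarui [3]. The groups are standard mod-2 versions of the Magnus construction [13]. Combining aperiodic patterns with residues of positions is due to Robson [16]; see also Chase [6]. One entropy estimate resembles the Moore bound of [1], and Lemma 5.2 adapts the differencing argument for congruence-preserving sequences [17]. The external results we need are the Fine–Wilf theorem, elementary prime counting, the Erdős–Turán inequality, and Weil's bound on conics.

### 1.3 Proof strategy and additional ingredients

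Equality of decks survives labeling each position by subsequence counts of its prefix modulo a prime. The loss in $k$ is about the size of the prime. A rare label that the two words use at different positions would give a much shorter counterexample. Thus a minimal counterexample has at most $P^\gamma$ such labels at cost about $P$, for some $\gamma<5/2$.

On the other hand, labels of that cost remember factors of length nearly $P^2$: the two end labels determine the factor, apart from the lengths of its long periodic parts. Suppose a pattern appears for the first time in the middle of such a factor. The end labels then determine its position modulo the prime. About $P$ such places, with about $P^2$ choices for each end, give about $P^5$ pairs of labels. This is too many.

It follows that the words are periodic, in a modular sense, wherever they differ. Comparing many small moduli turns this periodicity into an exact polynomial description. A last congruence argument distinguishes words with such descriptions.

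Section 2 proves the bound on labels, and Section 3 shows what labels remember. Section 4 counts first appearances. Section 5 derives the polynomial description, and Section 6 proves Theorem 1.1.

## 2 Lifts and a minimal counterexample

Positions are numbered from zero, and $x[s,t)=x_s\cdots x_{t-1}$. Erasing or identifying letters of the alphabet preserves $k$-equivalence.

### 2.1 The minimal pair

Fix $2<\beta<\alpha<\gamma<5/2$. Assume that, for arbitrarily large $n_0$, two distinct words of length $n_0$ are $k_0$-equivalent with $k_0\ge n_0^{1/\beta}$. The rest of the paper derives a contradiction.

Among all triples $(x,y,k)$ with $x\ne y$, $k\ge1$, $x\equiv_k y$, and common length $n\le n_0$, choose one minimizing $n/k^\alpha$. After identifying letters, $x$ and $y$ are binary. Minimality gives
$$k>n^{2/5},\qquad k^\alpha\ge n_0^{\alpha/\beta-1}.\tag{2.1}$$

Put $\lambda=\lfloor\log_2n_0\rfloor+1$. A quantity is *polylogarithmic* if it is bounded by a power of $\lambda$ depending only on $\alpha,\beta,\gamma$. Such quantities are $k^{o(1)}$. The letter $C$ denotes absolute constants. We constantly use that a nonzero integer of magnitude at most $n_0^r$ has at most $r\lambda$ prime divisors.

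### 2.2 Labeling by prefix counts

For a prime $q$ and $h\ge1$, let $\varphi(u)=\left(\binom uw\bmod q\right)_{|w|\le h}$. The *$(q,h)$-lift* of $u$ has the letter $(\varphi(u[0,t)),u_t)$ at position $t$. Its *cost* is $C_0qh\lambda^2$, for a large absolute constant $C_0$. The cost of a sequence of lifts is the product of their costs.

**Lemma 2.1 (Lifting).** *If $u\equiv_m v$ have length at most $n_0$, their lifts of cost $c$ are $\lfloor m/c\rfloor$-equivalent.*

*Proof.* A random choice gives $O(\lambda)$ linear forms $L_j$ over $\mathbb F_q$ separating the values of $\varphi$ on all prefixes of $u$ and $v$. For each such value $b$, regard
$$f_b=\prod_j\left(1-(L_j-L_j(b))^{q-1}\right)$$
as an integer polynomial in subsequence counts. Giving $\binom{\cdot}{w}$ degree $|w|$, it has degree $D=O(qh\lambda)$. On those prefixes it is congruent modulo $q$ to the indicator of $\varphi=b$.

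The polynomial $A_i(t)=\sum_{j=i}^{2i-1}\binom{2i-1}jt^j(1-t)^{2i-1-j}$ is $0$ modulo $t^i$ and $1$ modulo $(1-t)^i$. Set $f_{b,0}=f_b$ and $f_{b,i}=A_{i+1}(f_b)-A_i(f_b)$. Then $f_{b,i}$ has degree at most $(2i+1)D$ and is divisible by $q^i$ on the prefixes. The indicator is congruent to $\sum_{i<e}f_{b,i}$ modulo $q^e$.

Take $e=r\lambda$. The count of a lifted word $(b_1,a_1)\cdots(b_r,a_r)$ is therefore congruent modulo $q^e$ to
$$\sum_{i_1+\cdots+i_r<e}\ \sum_{t_1<\cdots<t_r}\ \prod_{j=1}^r f_{b_j,i_j}(u[0,t_j))\,\mathbf 1[u_{t_j}=a_j].$$
Expand every count as a sum over positions and group the terms by relative order. This expresses the sum as a fixed linear combination of counts $\binom uw$ with $|w|\le r+(2e+r)D\le rc$. For $rc\le m$, the lifted counts for $u$ and $v$ are thus congruent modulo $q^e$. Both are less than $q^e$. ∎

**Lemma 2.2 (Few labels).** *Let $\tilde x,\tilde y$ be obtained by lifts of polylogarithmic total cost $c$, and let $h$ be polylogarithmic. At positions $t$ with $\tilde x[0,t)\not\equiv_h\tilde y[0,t)$, the letters $\tilde x_t,\tilde y_t$ take at most $(c(h\lambda)^C)^\alpha$ values.*

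*Proof.* For each such $t$, a further $(q,h)$-lift with some prime $q\le(h\lambda)^2$ gives the two words different letters at $t$. Fix $q$, and let $e$ be a letter whose sets of positions in these two words differ. Both sets have the same size $n_e$.

List the two sets in increasing order, and choose a prime $q'\le\lambda^2$ modulo which the lists differ. Apply the $(q',1)$-lift, erase all letters not lying over $e$, and retain only positions modulo $q'$. We obtain distinct words of length $n_e$ that are equivalent to order at least $k/c'$, where $c'=c(h\lambda)^C$. Minimality gives $n_e\ge n/c'^\alpha$. Hence there are at most $c'^\alpha$ such letters. Sum over $q$. ∎

## 3 What the labels remember

We now choose particular lifts. Their values at the two ends of a factor will determine that factor, except that long periodic parts are known only modulo a large length.

### 3.1 Runs, weights, and groups

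A *run* is a maximal interval having least period $d$ and length at least $2d$. The Fine–Wilf theorem [8] says that a word of length at least $d+d'$ with periods $d,d'$ has period $\gcd(d,d')$. Thus distinct runs overlap in fewer than $d+d'$ letters.

A *scale* is a polylogarithmic power of two $P\ge\lambda^{20}$. Put
$$\ell=\ell(P)=\lfloor P/\lambda^{10}\rfloor,\qquad R=R(P)=100P\ell.$$
A run is *long* if $d\le\ell$ and its length is at least $Pd$. Only consecutive long runs can overlap. A letter is *idle* if it lies in a long run with at least $Pd$ letters of that run on each side. The *weight* $w(u)=w_P(u)$ counts the letters that are not idle in $u$.

Adding a letter at either end increases the weight by zero or one. Also
$$w(uv)\le w(u)+w(v),\qquad w_{P'}(u)\le 2(P'/P)\,w_P(u)\quad(P'\ge P).\tag{3.1}$$

A *window* is a binary word of length at most $n_0$ and weight at most $100R$. The periods of its long runs sum to $O(\ell)$. A run with period in $(\ell,P/10]$ has no idle letters, and so has $O(P)$ periods. The *anchors* of a window are its endpoints and the endpoints of its long runs. A factor is *clean* if it neither begins nor ends with $v^P$ for any $v$ with $1\le|v|\le\ell$.

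Let $p\in[\lambda P,4\lambda P]$ and $q\in[5,\lambda^2]$ be primes. Encode a binary word $u$ by
$$\Big(|u|,\ \sum_iu_i\zeta^i\Big)\in\mathbb Z\ltimes\mathbb F_2[\zeta^{\pm1}].\tag{3.2}$$
Let $G_1$ be the quotient obtained by reducing modulo $p$ and modulo $\Phi_p=1+\zeta+\cdots+\zeta^{p-1}$. Distinct words of length less than $p$ have distinct images in $G_1$.

If $v$ is primitive of length $d<p-1$, a factor of $v^\infty$ is trivial in $G_1$ exactly when $pd$ divides its length. For necessity, multiply its polynomial by $1-\zeta^d$: the rotations of $v$ at its two ends must coincide. Sufficiency follows from $v^p=1$.

The *flow* of a word in a Cayley graph is its vector of edge counts modulo two. Given $G$, let $G^+$ be the finite group identifying words with the same flow from the identity in $\operatorname{Cay}(G)$. Define
$$G_2\le G_1^+\times\mathbb Z/q,\qquad G_3=G_2^+,\qquad G_4=G_3^+,$$
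where $G_2$ is generated by the two letters and its second coordinate is length. In each of these groups, $v^\infty$ runs around a simple cycle. The order of $v$ in $G_4$ divides $8pq$.

The *tower* for $(p,q)$ consists of the lifts $(p,1)$ and $(q,1)$, followed by four lifts $(2,1)$. It has cost at most $p\lambda^C$. Its letter at position $t$ determines the edge of $\operatorname{Cay}(G_4)$ traversed at that time. We call the image of the prefix the *label* of $t$.

### 3.2 Closed factors

For a long run $\sigma$ of period $d$, let $d^-,d^+$ be the periods of the neighboring long runs, or zero if these do not exist. Put
$$\theta_\sigma=20d^2+10d^-+10d^+.$$

**Proposition 3.1.** *For each window $W$, all but $P/\lambda^5$ primes $p\in[\lambda P,4\lambda P]$ have the following properties.*

1. *No long run $\sigma$ has length within $\theta_\sigma$ of a multiple of $pd$.*
2. *For $1\le D\le P/4$, fewer than $2D$ long runs have length within $D$ of a multiple of $pd$.*
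3. *No nonempty clean factor is trivial in $G_1^+$. A nonempty factor that is trivial in $G_1^+$ and has an end at an anchor lies in one long run.*

We call these primes *good* for $W$.

*Proof.* Failure of (1) at $\sigma$ requires $p$ to divide one of $O(\theta_\sigma/d)$ positive integers. This excludes $O(\lambda\ell)$ primes in all. For (2), each run qualifies for $O(D\lambda)$ primes. Markov's inequality, applied to dyadic $D$, excludes $O(\lambda^2\ell)$ primes.

Reversal preserves coincidences of $G_1$-labels and hence triviality in $G_1^+$. For (3), it therefore suffices to consider a trivial factor $u$ that is either clean, or begins at an anchor and lies in no long run.

*Trimming the end.* In the second case, remove suffixes $v^{2p}$, with $v$ primitive and $|v|\le\ell$, for as long as possible. The remainder is nonempty and lies in no long run. Otherwise the original factor would be a product of words $v^p$ from at least two long runs, and the first of these runs would violate (1). Continue to call the remainder $u$.

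Suppose $u$ ends with $L\ge pd$ letters of a long run, so that $L<2pd$. Let the *trunk* be the part of $u$ before that run. Let the *arc* be the backward periodic continuation of the run, of length $2pd-L$, ending where the trunk ends. In all other cases the trunk is $u$ and there is no arc.

Trunk and arc have the same endpoints in $G_1$ and different last letters. Their total length is therefore at least $p$, as it is when there is no arc. Call both ends of a clean $u$ *loose*. In the anchored case there is one loose end: the start of the arc if there is one, and the right end of the trunk otherwise. Choose a power of two $\omega\ge P$ with $\omega\le w(u)<2\omega$.

*Few patterns occur oddly.* Let $\rho\le P/4$. For a word $\pi$ of length $\rho$, let $N_\pi(g)$ be the parity of its number of occurrences, in trunk and arc, starting at label $g\in G_1$. We claim
$$\#\{(\pi,g):N_\pi(g)=1\}=O(\rho\lambda\omega/P).\tag{3.3}$$
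The arc and the final run of $u$ together traverse a cycle twice. Up to $O(\rho)$ boundary occurrences, we may thus count in the cyclic word $u$. Delete factors $v^{2p}$ from long runs with more than $3p$ periods. This preserves parities and leaves a closed walk of length $M=O(\lambda\omega)$ using every edge an even number of times.

Call a step *unusual* if its edge carries at most half the departures from its vertex. Consider the stationary Markov chain with the transition frequencies of this walk. If there are $s$ unusual steps, its entropy per step is at least $s/M$ bits. A path of $p-1$ steps is determined by its endpoints, so $(p-1)s/M\le\log_2M$. Hence $s=O(\lambda\omega/P)$.

At each vertex an even number of patterns occur oddly, and at most one pattern avoids unusual steps. Thus at most $2\rho s$ pairs are odd, proving (3.3).

*Choosing the pattern length.* An occurrence of $\pi$ is a *site* if the least period of $\pi$ exceeds $\rho/12$. It is *rough* if that period exceeds $\rho/3$. Choose the largest $\rho=3\cdot4^i\le P/4$ for which there are at least
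$$T=\rho\lambda^2\omega/P$$
sites. The value $\rho=3$ qualifies. This choice has three consequences.

First, there are $O(T)$ rough sites. Apart from $O(\rho)$ at the ends, they extend to sites of length $4\rho$. If $4\rho>P/4$, they instead begin at letters of the trunk that are not idle in $u$.

Second, there are $O(T/\rho)$ runs of length at least $\rho$ and period at most $\rho/3$, and each rough pattern occurs $O(T/\rho)$ times. Indeed, by Fine–Wilf, the $\rho/3$ positions before such a run are rough, and rough positions form intervals of length at least $\rho/3$ away from the ends. Starts of such runs, and occurrences of one rough pattern, are at least $\rho/3$ apart.

Third, the trunk does not contain $P/2$ periods of a run with $\rho/3<d\le\ell$. Such a run would supply enough sites at a pattern length in $[3d,12d)$.

*Producing collisions.* Group the occurrences of each nonrough site pattern within one run into a *chain*. Make each rough site a chain of size one. There are $O(T)$ chains. A nonrough chain is *loose* if its run reaches a loose end.

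The sites in loose chains give distinct pairs $(\pi,g)$. A loose run has at most $p$ periods. If there are two loose ends, their runs leave the same vertex in opposite directions and have fewer than $p/2$ periods each. By (3.3), the other chains therefore contain at least $T/3$ sites.

Let $h$ be the least power of two such that the sum of $\min(\text{size},h)$ over those other chains is at least $T/3$. The more than $\rho/12$ chains of a run differ in size by at most one. Consequently $h=O(T/\rho)$, and this capped sum over all chains is $O(T)$.

We define *test points* in the group (3.2), each tagged by its pattern. Write $g_t$ for the element at site $t$. A rough site supplies $g_t$. A chain with period word $v$ supplies $g_t$ for its first $\min(\text{size},h)$ sites, and $g_tv^h$ for the same number of last sites.

Test points with the same pattern are distinct. Within one path, $g_tv^h=g_{t'}$ would put $t'$ in the chain of $t$. Between trunk and arc, an equality would contradict their different last letters.

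The parity of the number of test points mapping to $g\in G_1$ is $N_\pi(g)$ for rough $\pi$, and $N_\pi(g)+N_\pi(gv^{-h})$ otherwise. It is nonzero for only $O(T/\lambda)$ pairs. Call a test point *firm* unless it comes from the loose end of a loose chain. Firm points outnumber the others by at least $T/3$. Hence at least $T/4$ firm points *collide* with another firm point, meaning that they have the same pattern and the same image in $G_1$.

*Counting primes.* As base points take every $\lceil\omega/8\rceil$-th letter that is not idle in $W$, and the starts of long runs of period at least $\omega/4P$. There are $O(R/\omega)$ base points, and every trunk meets one.

Fix $\omega,\rho,h$ and a base point $b$. Let $\mathcal X$ be the union of the firm test points over all primes and factors with these parameters. We claim that $\mathcal X$ has $O(T)$ points, and $O(T/\rho)$ for each pattern.

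Two of the trunks cover all the others. A firm point comes from a rough site, or from a site within $h$ periods of an anchor or of an end of its run. Each relevant run contains $O(1)$ anchors. The preceding counts thus give the claim for trunks.

Every arc of period greater than $\rho/3$ belongs to the first long run of such period starting at or after $b$, by the third consequence above. These arcs lie in the longest one, so the same counts apply. Any other arc with sites supplies $O(h)$ points for each of its $d$ patterns. All but $O(1)$ of the corresponding long runs lie in the union of the trunks, where each already contributes $hd$ to the capped sum. This proves the claim.

Two points with different lengths collide for $O(\lambda)$ primes. Each point shares its length and pattern with only $O(1)$ others. Here points on arcs of period at most $\rho/3$ lie within $2h\rho$ of the starts of their runs, which are at least $P\rho/24$ apart. For equal lengths, the polynomials differ by a nonzero Laurent polynomial of span $O(\lambda^2\omega)$. The $\Phi_p$ are pairwise coprime, so this gives $O(T/\rho)$ primes.

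There are therefore $O(\lambda T^2/\rho)$ collisions over all primes. Only $O(\lambda^3\omega/P)$ primes can have $T/4$ of them. Summing over base points and parameters excludes $O(\lambda^4\ell)$ primes. ∎

### 3.3 Cores

**Lemma 3.2.** *Let $p$ be good for $W$. A nonempty factor trivial in $G_3$ is a product of at most two trivial factors, each lying in a long run.*

*Proof.* The factor $u$ is not clean. By symmetry, suppose it begins with $P$ periods of a long run $\sigma$ and continues past the end $e$ of $\sigma$. It uses every edge of $\operatorname{Cay}(G_2)$ an even number of times.

By Proposition 3.1(3), the label of an anchor is revisited only by circuits of long runs containing that anchor. The edge leaving $\sigma$ must be repeated, so it belongs to a long run $\sigma'$ starting at some $e'\le e$. Let $L$ be the length of the part of $\sigma'$ in $u$, and $\Lambda'$ the length of its cycle in $G_2$.

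The edge leaving $\sigma$ is used $\lceil(L-e+e')/\Lambda'\rceil$ times. The edge of the $\sigma'$-cycle entering the label of $e'$ is used $\lfloor L/\Lambda'\rfloor$ times. Both counts are even, so they are equal, and $L\bmod\Lambda'\le e-e'$. By Proposition 3.1(1), $u$ ends inside $\sigma'$. Removing an even number of final circuits leaves a trivial factor inside $\sigma$. ∎

For a long run $\sigma$, let $\Lambda_\sigma$ be the length of its cycle in $G_3$. It is divisible by $pd$ and $q$, and is at most $P^2$. The *core* of a clean factor is obtained by reducing the length of each long run modulo $\Lambda_\sigma$.

By Proposition 3.1(1), each reduced run is longer than its two overlaps together. Lemma 3.2 therefore describes the path of the factor in $\operatorname{Cay}(G_3)$. The core is a simple path. Each run that completes a circuit adds an *ear*, the rest of its cycle, leading from its exit back to its entrance. The ears are disjoint from each other and from the core, except at their endpoints. Both the ear and the reduced run have length greater than $\theta_\sigma$.

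**Proposition 3.3 (Labels determine cores).** *Let $p$ be good for two windows. Clean factors of these windows that are equal in $G_4$ have the same core.*

*Proof.* The factors have the same flow in $\operatorname{Cay}(G_3)$. For either factor, this flow is the core plus the cycles completed an odd number of times. It is the edge set of a simple path, which traverses the ears of these cycles backward. When two such runs overlap, it also traverses their overlap backward. The flow and the initial vertex determine this path.

Each maximal backward segment splits into blocks, consisting of an ear and the following overlap, if any. Each block is a maximal prefix, with the period of its run, of what remains of the segment. It suffices to show that both factors give the same blocks, since adding their cycles recovers the core.

Otherwise, the first differing blocks have periods $d<d'$, and the latter has length greater than $20d'^2$. Consider the other decomposition. By Fine–Wilf, a block of period less than $d'$ that starts at least $2d'$ letters before the end of the $d'$-block has length less than $2d'$. Its length exceeds $10d^+$, so the next block also has period less than $d'$. We obtain at least $9d'$ ears of length less than $2d'$, contrary to Proposition 3.1(2). ∎

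## 4 Counting first appearances

A core depends on $p$. We next introduce a shortened word that does not, and use it to locate positions within cores.

### 4.1 Signatures

Fix a scale $P$, a prime $q\in[5,\lambda^2]$, and a polylogarithmic power of two $K\ge P^3$. A run is *huge* if its period $d$ is at most $\ell$ and its length is at least $K$. The *signature* $X^*$ of a word $X$ shortens each huge run by the largest multiple of $\operatorname{lcm}(d,q)$ that leaves it huge. This does not change the weight.

**Lemma 4.1.** *Let two clean factors have the same core, at a prime good for their windows. Let $u,u'$ be their suffixes starting at their last visits to one core vertex. Either $u^*=u'^*$, or the signatures have a first mismatch of the following kind. In one word, a long run $\sigma$ starts after the first letter and continues through the mismatch. It has $\nu$ letters before the mismatch, where $2d\le\nu<K$, and its original length satisfies*
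$$|\sigma|-\nu+j\in\{pd,2pd,\ldots\}\quad\text{for some }0\le j<2d.\tag{4.1}$$

*Proof.* Neither suffix is a proper prefix of the other, since clean factors do not end with trivial factors. At their first mismatch, at least one takes an edge of an ear.

If the current vertex is on the core, let $\sigma$ be the run of that ear and put $j=0$. Otherwise both words have followed ears for the same number $j$ of steps. They now disagree, so Fine–Wilf shows that $j$ is less than the sum of the two periods. Let $\sigma$ be the run with the larger period.

In either case, $|\sigma|-\nu+j$ is a positive multiple of $\Lambda_\sigma$. The run starts after the first letter because the suffix starts at a last visit.

If $\nu\ge K$, the other word leaves a long run here, necessarily along the core. Thus $j=0$. Shorten $\sigma$ to length $\nu$, which changes neither signature nor core, and repeat. If instead $\nu<K$, the mismatch is also the first mismatch of the signatures. ∎

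### 4.2 Landmarks

Let $X$ be a factor of $x$ or $y$, and let $z$ be a position of $X^*$. Take the shortest factors $A,\Pi,B$ of weights $R,10R,R$ such that $A$ ends at $z$, $\Pi$ starts at $z$, and $B$ follows $\Pi$. If they exist, $A\Pi B$ is the *frame* at $z$. Its length is at most $K^2$. Restoring the huge runs strictly inside the frame gives a factor of $X$, the *window at $z$*.

Call $z$ a *landmark* if it has a frame and no occurrence of $\Pi$ starts in $A$.

A family of factors of $x$, or of $y$, is *confined at scale $P$* if the following holds for every $q$. There are sets $S_p\subseteq G_4$ of size at most $P^\gamma$, for the primes $p\in[2\lambda P,4\lambda P]$, such that each position of each factor has its label in $S_p$ for at least 99 percent of these primes. There are at least $P$ such primes.

Fix a scale $P_0$ for which $P_0^{\gamma-\alpha}$ and $P_0^{5-2\gamma}$ exceed a sufficiently large absolute power of $\lambda$.

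**Proposition 4.2 (Few landmarks).** *Let $P\ge P_0$. If the windows at a set of landmarks are confined at scales $P$ and $K^3$, that set has at most $K^{20}$ members.*

*Proof.* We first bound the number of different frames. At scale $K^3$, each window is clean, and its long runs are restored huge runs. For all but $O(K^2)$ good primes, these runs still have length at least $K$ in the core. The frame is then the signature of the core, so the two end labels determine it. Averaging over primes shows that there are at most $2K^{6\gamma}$ frames.

If the proposition fails, we can therefore choose $m=\lfloor P/\lambda^2\rfloor$ windows with the same frame $U$ and the same $z$.

Let $z'\le z$ be the last position that either lies in no long run or immediately precedes the start of one. No trivial factor starts at $z'$, and $z'$ lies on the core of every clean factor containing it. Each window has at least $R/4$ positions before $z'$ that can begin a clean factor. It also has at least $R/4$ positions that can end one, beyond $\Pi$ and all long runs meeting $\Pi$. Call these *left* and *right ends*.

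For each $s<z'$, the suffixes of $U$ at $s$ and $z'$ disagree before the latter reaches the end of $\Pi$. Record $(\sigma,\lfloor\nu/d\rfloor)$ for every long run situated at their first mismatch as in Lemma 4.1. The other suffix then has a run of period $d$ and length exactly $\nu$. We claim that there are $O(\lambda\ell+\sqrt R)$ different records.

If the common prefix contains $P$ periods of a long run, then $s$ is determined by the start of a long run of $U$. This gives $O(\ell)$ records.

Otherwise, suppose $\sigma$ lies in the suffix at $z'$. It is one of the first two long runs starting there. Runs of period $d$ with different exponents less than $P$ all survive in a word of length $O(R)$, obtained by shortening the long runs. They have only $O(\sqrt R)$ different exponents.

Finally, fix $\sigma$ in the suffix at $s$. Each possible $s$ gives a prefix of the suffix at $z'$ that matches $U$ up to $2d$ letters into $\sigma$. Consider such prefixes with lengths in $(2L/3,L]$, where $L$ is itself one of the lengths. By Fine–Wilf, their lengths differ from $L$ by multiples of the least period $r$ of the longest.

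For every shorter prefix in this range, the run opposite $\sigma$ has fewer than $r+d$ letters. Otherwise its period would extend to the preceding letter. These runs lie in the longest prefix and have equal lengths, by periodicity. Each range thus gives at most two values of $\nu$, and $O(\lambda)$ ranges suffice. This proves the claim.

For a given window, only $O(P/\lambda^4)$ primes satisfy (4.1) for some record. Only $m\lambda$ primes make its position $z'$ congruent to that of another window. Averaging gives a prime $p$ and $m/2$ windows for which $p$ is good, neither event occurs, and at least half the ends on each side have labels in $S_p$.

The resulting pairs of end labels are all different. Suppose two coincide. By Proposition 3.3, the factors follow the same core, which contains both positions $z'$. If one comes first, apply Lemma 4.1 at that vertex. It compares the suffixes of $U$ at $z'$ and at some $s<z'$, and gives an excluded instance of (4.1). Hence the two positions have the same label, and the windows coincide. Lemma 3.2 then shows that their left ends, and their right ends, coincide.

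It follows that
$$P^{2\gamma}\ge|S_p|^2\ge\frac m2\left(\frac R8\right)^2\ge P^5/\lambda^{25},$$
contrary to the choice of $P_0$. ∎

## 5 From few landmarks to polynomial structure

A *polynomial piece of size $Z$* is a word
$$\prod_{j=0}^{J-1}\ \prod_{c=1}^{Q}v_c^{\,m_c(j)}u_c,\tag{5.1}$$
where $Q,|u_c|,|v_c|\le Z$, the $u_c$ are nonempty, and the $m_c$ are integer-valued polynomials of degree less than $\lambda$, nonnegative on the range. We call the $j$-th factor its $j$-th *round*. A word is *simple* if it is a concatenation of polylogarithmically many pieces of polylogarithmic size. Factors of simple words are simple.

This section proves that $x$ and $y$ are simple wherever they differ.

### 5.1 Confined factors are simple

**Lemma 5.1.** *If $z$ has a frame and is not a landmark, then $\Pi$ lies in a run of $X^*$ in which every period has weight at most $2R$. Moreover, let $[b,e)$ be a run of $X^*$ of period $d$ with*
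$$w(X^*[b,e-d))\ge R,\qquad w(X^*[e-d,e+1))\le9R.$$
*Then $e-d$ is a landmark if it has a frame.*

*Proof.* An earlier occurrence makes $\Pi$ a prefix of a power of a suffix of $A$. By subadditivity, it has more than nine periods. This proves the first assertion. For the second, $A$ lies in the run, while the first $d+1$ letters of $\Pi$ violate its period. ∎

**Lemma 5.2.** *Let $Z$ be polylogarithmic, and let $a_1,\ldots,a_N\in[0,n_0]$ be integers, with $N\ge3\lambda Z$. Suppose this sequence has a period $\pi_q\le Z$ modulo every prime $q\in[5,\lambda^2]$. Then, for some $q$, it is a polynomial of degree less than $\lambda$ on each residue class modulo $\pi_q$.*

*Proof.* Let $E$ be the shift. Apply the product of $E^{\pi_q}-1$ over any $\lambda$ of the primes. The resulting integers have magnitude at most $2^\lambda n_0<5^\lambda$ and are divisible by all those primes. They vanish.

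The sequence therefore extends to a linear recurrence sequence annihilated by all these products. Every root of its minimal polynomial has multiplicity at most $\lambda$, and has order dividing $\pi_q$ for all but $\lambda$ primes.

If no $\pi_q$ were divisible by every order, we could choose $\lfloor\log_2Z\rfloor+1$ roots successively, each at least doubling the least common multiple of their orders. That multiple would exceed $Z$ and still divide some $\pi_q$. This is impossible. ∎

**Proposition 5.3.** *A factor $X$ confined at scales $P$ and $P^9$, where $P\ge P_0$, is simple.*

*Proof.* Take $K=P^3$. For each $q$, the signature has polylogarithmically many landmarks. Every other position with a frame lies in a run of period at most $K^2$, which ends near a landmark or near the end of $X^*$, by Lemma 5.1. Thus $X^*$ is a concatenation of polylogarithmically many words of period at most $K^2$.

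Cut $X$ at the starts of its huge runs into factors $X_i$. The cuts do not depend on $q$. Each $X_i$ is obtained from the corresponding factor $X_i^*$ of the signature by inserting copies of its initial period. In particular, $|X_i|\equiv|X_i^*|\pmod q$.

The indices split into polylogarithmically many intervals on which $(X_i^*)$ has period at most $K^2$ for every $q$. Split the short intervals into single indices; each resulting $X_i$ is simple. On the other intervals, Lemma 5.2 makes the lengths polynomial along residue classes on which $X_i^*$ is constant. This is the form (5.1). ∎

### 5.2 The beginning of a disagreement

Lemma 2.2 gives no bound at positions where the two prefixes are equivalent. We must therefore work outward from those positions. For a sufficiently large integer $A=A(\alpha,\gamma)$, set
$$Z=P_0^3,\quad P_1=P_0^A,\quad P_2=P_1^A,\quad P_3=P_2^2,\quad K=P_3^3,\quad\kappa=K^4.$$

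A *cut* is a position $t$ with $x[0,t)\equiv_\kappa y[0,t)$. A *bubble* is an interval between consecutive cuts on which the words differ. They differ at its first letter, since otherwise the next position would be a cut.

By Lemma 2.2 with $h=\kappa$, the interior of a bubble is confined at all scales at least $\kappa^A$. Hence both words are simple on each bubble. The remaining difficulty is that there may be many bubbles.

**Lemma 5.4.** *Let a bubble start at $t_0$, let $x[t_0,t)$ be a window at a scale $P\le K^3$, and let $p$ be good for it. Apply lifts of total cost at most $\kappa$ that include the tower for $(p,q)$. Then the lifted prefixes of $x$ and $y$ are not $1$-equivalent at any position in $(t_0,t]$. The same holds with $x$ and $y$ exchanged.*

*Proof.* At $t_0$, the lifted prefixes have equal letter counts and equal labels. Consider the edge of $\operatorname{Cay}(G_2)$ taken next by $y$. The window returns to its initial vertex only by circuits of its first long run. By Proposition 3.1(1), it then continues that run, and so never takes this edge. ∎

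In particular, each word has weight greater than $100R(P)$ on every bubble, for $P\le K^3$. By Lemma 2.2 with $h=1$, initial parts of bubbles that are windows at scale $P$ or $2P$ are confined at scale $P$, once their first positions are omitted. Here $P\ge P_0$, and the scale of the windows is at most $K^3$.

**Lemma 5.5.** *Apart from polylogarithmically many bubbles, each bubble contains, in each word, a piece (5.1) of size $Z$ with $P_2$ rounds. The $v_c$ are primitive. Some $v_c^{m_c(j)}$ has length at least $P_2$ for every $j$, and is part of a run that ends before the corresponding run in the next round ends. The part of the bubble through the first $j\ge1$ rounds has $P_2$-weight $O(jZP_2)$.*

*Proof.* Let $X$ be one word on the bubble, without its first letter. Fix $q$, form the signature at scale $P_0$, and let $z_0$ be its first position with a frame. By Lemma 5.4 and Proposition 4.2, $z_0$ is a landmark for only polylogarithmically many bubbles. Otherwise it lies in a run $[b,e)$, of some period $d$, supplied by Lemma 5.1.

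Suppose $X^*[z_0,e-d)$ has $P_3$-weight less than $R(P_3)$. Choose the largest scale $P\le P_3$ at which its weight is at least $R(P)$. Then $P_0\le P<P_3$ and $d>\ell(P)$.

The run and its next letter survive in the signature at scale $P$. Indeed, a newly huge run overlaps it in $P_0$-weight $O(R(P_0)+\ell(P))$, and hence in fewer than $K/2$ letters. By Lemma 5.1, $e-d$ is a landmark at scale $P$.

By the choice of $P$ and (3.1), the bubble through the end of this landmark's window has $2P$-weight at most $100R(2P)$. These windows are therefore confined at scales $P$ and $K^3$. Proposition 4.2 again excludes only polylogarithmically many bubbles, over all $P$ and $q$.

In every remaining case the run has $P_3$-weight at least $R(P_3)$. Its periods have $P_0$-weight at most $2R(P_0)$. It therefore has at least $P_2^{3/2}$ periods. Also $d>\ell(P_3)$, so each period meets a $P_0$-long run of length at least $P_2^{3/2}$.

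Cut $X$ at the starts of its $P_0$-long runs. After the first $R(P_0)$ factors, the next $\lfloor P_2^{1.4}\rfloor$ signature factors have period at most $R(P_0)$, for every $q$. Each factor is a power of a word of length at most $\ell(P_0)$, followed by $O(R(P_0))$ letters. Lemma 5.2 gives the required piece. ∎

### 5.3 Joining the bubbles

**Proposition 5.6.** *The positions where $x$ and $y$ differ lie in polylogarithmically many disjoint intervals, on each of which both words are simple.*

*Proof.* List the pieces of $x$ supplied by Lemma 5.5 in order. Fix a tower with $p\in[2\lambda P,4\lambda P]$, where $P\in\{P_1,P_1^9\}$. Let $L_i$ be the set of edges of $\operatorname{Cay}(G_4)$ used by piece $i$.

The exponents $m_c(j)$ are periodic modulo $8pq$, with a period divisible by $p$ and at most $p\lambda^C$. Over that period the total length is divisible by $p$, so the resulting group element has order dividing $16q$. The labels at the starts of rounds thus have a period $M\le p\lambda^C$. Consequently
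$$|L_i|\le p^2\lambda^CZ^2\le P^\gamma/2.\tag{5.2}$$
Nonconstant exponents are less than $8pq$ in at most $8pq\lambda Z$ rounds. There is therefore a multiple $M'\le p^3$ of $M$ such that any $M'$ consecutive rounds use all of $L_i$.

Call $i$ a *break* if the path from the start of piece $i$ to the end of piece $i+1$ leaves $L_i$. We claim that there are fewer than $P_2^{0.9}$ breaks.

Otherwise take $\lceil P_2^{0.9}\rceil$ of them, and put $H=\lfloor P_2^{0.99}\rfloor$. In each of these pieces, mark the first $H$ positions of the large power in rounds $2M',4M',\ldots,2HM'$. The marked positions lie in initial windows of their bubbles at scale $P_2$. Choose a random prime $p'\in[2\lambda P_2,4\lambda P_2]$, and consider the vector of edge counts of the prefix modulo $p'$.

These vectors distinguish most marked positions:

- Within one power, prefix length distinguishes them.
- The marked powers in one piece lie on the same cycle. The number of steps off that cycle is constant on each power and increases between them.
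- If $L_i=L_{i'}$, the number of steps outside this set is constant on each piece. The two constants differ because the earlier piece is a break.
- If $L_i\not\subseteq L_{i'}$, choose an edge in $L_i\setminus L_{i'}$. Its count is constant on piece $i'$ and increases between marked powers of piece $i$. Discard the at most one power where it attains that constant.

Only $O(P_2^{0.9})$ of the $H$ powers in each piece are discarded. For each remaining position, the comparisons require $p'$ to avoid the divisors of $O(H)$ nonzero integers. Thus some $p'$ gives at least $P_2^{2.8}$ different vectors at positions whose initial windows have $p'$ as a good prime.

Apply our tower, followed by the tower for $(p',q)$. The lifted letters determine these vectors. Lemmas 5.4 and 2.2 allow only $(pp'\lambda^C)^\alpha<P_2^{2.6}$ of them. This proves the claim.

Over all the towers under consideration, there are polylogarithmically many breaks. Along a block of pieces containing no break, the entire path stays in the edge set of the first piece. By (5.2), that part of $x$ is confined at scales $P_1$ and $P_1^9$, and so is simple.

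Do the same for $y$. All but polylogarithmically many bubbles lie in a block for each word, and both words are simple on every other bubble. Intersecting and subdividing these intervals proves the proposition. ∎

## 6 Separating polynomial pieces

We now contradict Proposition 5.6 using only linear statistics. The inequality $k>n^{2/5}$ ensures that only linear and quadratic sequences of positions can matter.

### 6.1 Reduction to progressions

Let $Z_0$ be a large polylogarithmic bound for the sizes of all pieces in Proposition 5.6. Among the polynomials of degree less than $Z_0^3$ with coefficients in $\{0,1\}$, two agree modulo every $\zeta^d-1$ with $d\le Z_0$. Let $D$ be their difference, and define
$$\sum_t\nu(t)\zeta^t=D(\zeta)\sum_t(x_t-y_t)\zeta^t.$$
This nonzero integer polynomial vanishes to order at least $k$ at $1$. By the Vandermonde determinant, $\nu$ has more than $k$ nonzero values. Lemma 2.1 also gives
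$$\sum_{t\equiv r\ (\mathrm{mod}\ p)}\nu(t)=0\qquad\text{for every }r\text{ and every prime }p\le2k^{0.99}.\tag{6.1}$$

Multiplication by $D$ turns a power $v_c^m$ into two short polynomials at its ends, with polylogarithmic coefficients. Hence $\nu$ is a sum of polylogarithmically many *progressions*. A progression places a fixed integer weight, of polylogarithmic size, at the values $\tau_c(j)$ of an integer-valued polynomial on an interval of integers $I_c$ where it is strictly increasing.

Cut at the ends of all pieces, and move polylogarithmically many end terms into a remainder. We obtain disjoint intervals, each containing progressions from one piece of $x$ and one piece of $y$. Each progression spans its interval up to one step at either end. We trim enough terms that a quadratic stays away from its vertex. Progressions from the same piece have equal numbers of terms, up to a polylogarithmic error.

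Move progressions with at most $k^{1/2}$ terms into the remainder as well. Do the same with those of degree $d\ge3$. Their $d$-th differences are nonzero integers, so they have $O(dn^{1/3})$ terms. By (2.1), the remainder has total absolute mass at most $k^{0.84}$.

The linear progressions form one *class*, and the *step* of each is its common difference. Quadratics $a(j+s)^2+b$ are classed by $b$ and the sign of $a$. They are arithmetic progressions of step $\sqrt{|a|}$ in the coordinate $\sqrt{|t-b|}$. A *cell* consists of the progressions of one class in one interval.

Put $L=\lfloor k^{0.9}\rfloor$.

**Lemma 6.1.** *The progressions can be split and merged, keeping their number and weights polylogarithmic, so that the following holds. In each nonempty cell, the total weight of the cell has average of magnitude at least $1/2$ on any $L$ consecutive terms of a progression of smallest step.*

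*Proof.* Let $Z_1\ge10$ bound the number of progressions and their weights. The *height* of a reduced positive fraction is the larger of its numerator and denominator; irrational numbers have infinite height.

Within a cell, steps from one piece have ratio $1+O(k^{-0.49})$. Such a ratio equals one or has height at least $k^{0.4}$. If a step from $x$ and a step from $y$ have a ratio of height at most $Z_1^3$, split the two families into residue classes so that these steps become equal. All ratios in the cell are then $1+O(k^{-0.49})$. Otherwise, all ratios different from one have height greater than $Z_1^3$.

Merge progressions that have equal steps and meet, and delete those of weight zero. A progression of smallest step meets any other in at most $1+L/H$ of $L$ consecutive terms, where $H$ is the height of their ratio. In both cases, the other weights contribute less than $L/2$ in total. ∎

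### 6.2 A residue class with nonzero sum

We use two classical estimates. Write $e(t)=e^{2\pi it}$. The Erdős–Turán inequality [12] bounds the discrepancy of $t_1,\ldots,t_L$ modulo one by
$$C\Big(\frac1H+\sum_{b=1}^H\frac1{bL}\Big|\sum_je(bt_j)\Big|\Big).$$
For a nonsingular conic over $\mathbb F_p$, the bounds for Gauss and Kloosterman sums [19] give $|\sum e(f/p)|\le C\sqrt p$ over its affine points, for every nonzero linear form $f$. By completion, the number of its points in a product of two intervals depends only on their lengths, up to an error $O(\sqrt p\log^2p)$.

*Proof of Theorem 1.1.* Let $Z_2$ be a large polylogarithmic bound for the number of progressions and their weights after Lemma 6.1. Put $H=Z_2^{10}$.

Since $\nu$ has more than $k$ nonzero values, some cell has a progression of smallest step with at least $L$ terms. Within its class, choose such a progression with the least step $\delta$. Let $\tau$ be its polynomial, now considered on all of $\mathbb Z$.

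Call a cell of this class *dense* if its smallest step is less than $\delta/H$. By the choice of $\delta$, its progressions have $O(L)$ terms. Its interval contains $\tau(j)$ for only $O(L/H)$ integers $j$.

For a progression $\tau_c$ in this class, the equation $\tau_c(j')=\tau(j)$ has one or two affine branches $j'=\theta j+\xi$. Call the progression *resonant* if its cell is not dense and $\theta$ is rational with denominator at most $H$. Then $|\theta|\le H$. With $w_c$ denoting its weight, put
$$\Psi(j)=\sum_{c\ \mathrm{resonant}}\ \sum_{\text{branches}}w_c\,\mathbf 1[\theta j+\xi\in I_c].$$

By Lemma 6.1, $\Psi$ has average of magnitude at least $1/3$ on some block of $L$ integers. Far away it vanishes. Each summand is periodic with period at most $H$ between its two endpoints, and there are at most $4Z_2$ endpoints. Consequently there are adjacent blocks $J,J'$, each of length $L$, on which the averages of $\Psi$ differ by at least
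$$1/(100Z_2).\tag{6.2}$$

We choose a prime $p\in[k^{0.99},2k^{0.99}]$ and compare the averages of (6.1) at $r=\tau(j)$ over $J$ and $J'$. We may avoid all prime divisors of the numerators and denominators of any $k^{0.91}$ specified nonzero rationals of height $k^{O(1)}$. In particular, we keep leading coefficients nonzero and distinct vertex values distinct modulo $p$.

*The remainder and the dense cells.* The remainder contributes $O(k^{0.84}/L)$ to either average. Exact equalities $t=\tau(j)$ in dense cells contribute $O(Z_2^2/H)$. The other congruences in those cells have total weight at most $L^2k^{o(1)}$, summed over all primes. For most primes they contribute $O(k^{-0.05})$.

*Resonant progressions.* A branch contributes $w_c$ times the number of elements of $I_c$ congruent to $\theta j+\xi$. Fix $j$ modulo the denominator of $\theta$. Over $J\cup J'$, the argument moves by integers through a range of length $O(HL)$. The count changes only when the argument passes a residue of an endpoint of $I_c$.

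Choose $p$ so that each such congruence is an equality. The count then differs from $\mathbf 1[\theta j+\xi\in I_c]$ by a constant on this residue class of $j$. That constant is $\lfloor|I_c|/p\rfloor+O(1)$. Thus the resonant progressions reproduce the difference (6.2), with error $O(k^{-0.05})$. This includes the possible meeting of two quadratic branches modulo $p$, since a quadratic has $O(\sqrt n)=O(k^{5/4})$ terms.

*Other progressions with affine branches.* These are the remaining linear progressions if $\tau$ is linear, and the remaining quadratics with the same vertex value otherwise. Their $\theta^2$ is rational. If it is not a square modulo $p$, only the vertex contributes, which is negligible.

Otherwise choose $p$ to divide none of the nonzero numbers $b^2\theta^2-a^2$ with $1\le b\le H$ and $|a|\le k^{0.1}$. By Erdős–Turán, $(\theta j+\xi)/p$ has discrepancy $O(1/H)$ on each block. The count for a branch is a constant plus the indicator of an interval modulo $p$. These progressions change the average by $O(Z_2^2/H)$.

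*The remaining progressions.* Here $\tau_c(j')=\tau(j)$ is a nonsingular conic. A quadratic $\tau_c$ needs $O(k^{0.27})$ intervals of length at most $p$. Its sums over $J$ and $J'$ therefore differ by $O(k^{0.78})$. For a linear $\tau_c$, complete intervals contribute equally to both blocks, and the same bound holds.

All these errors together are smaller than (6.2). The two averages of (6.1) therefore differ, although both are zero. This contradiction disproves the assumption of Section 2.1 for every $\beta\in(2,5/2)$. Choosing $1/\beta<2/5+\varepsilon$ proves the theorem. ∎
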